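\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ch}{\mathrm{Ch}}

\title{Limits of Reweighting: Optimal Speedup of\\ Affine Stochastic Algorithms on Quadratic Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Splash system of Zhang and Jordan runs a stochastic algorithm on $m$ threads, gives every sample weight $m$, and averages the results. The weights are meant to let each thread imitate a run on $m$ times as much data. We determine how far this imitation can go. We consider convex quadratic losses with per-sample condition number $\kappa\ge2$, threads that draw $n$ fresh samples between synchronizations, and all programs whose thread updates are affine in the shared variables. When the losses have a common minimizer, the optimal worst-case mean-squared error after $T$ synchronizations decays as $\exp(-\Theta(snT/\kappa))$, where the speedup is
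\[
s=\min\Big\{m,\ Th,\ 1+\sqrt{\kappa h/n}\Big\},\qquad h=\min\{n,\log(em)\}.
\]
A fixed linear reweighting rule gains at most a factor of order $\log m$, and Chebyshev weights gain this factor when $\log m\lesssim n\lesssim\kappa/\log m$. With noisy gradients and $T\ge2$, the same exponent is attained together with the optimal $1/(Tmn)$ variance term.
\end{abstract}

\section{Introduction}

The error of stochastic gradient descent (SGD) has two sources. One is the noise in the gradients, and the other is the distance from the initial point to the solution. Running SGD on several threads and averaging the iterates reduces the first~\cite{zinkevich,zdw}. It does little for the second, because every thread stops short of the solution in the same direction~\cite{jain}.

Zhang and Jordan~\cite{splash} proposed \emph{reweighting} as a remedy. In their system, Splash, each of $m$ threads processes $n$ samples between synchronizations and treats every sample as having weight $m$. The aim is a nearly unbiased estimate of the update that one thread would compute from all $mn$ samples. They prove a mean-squared error bound with the optimal leading term $1/(Tmn)$ after $T$ synchronizations. The bound also has a remainder of order $1/(Tn^2)$, which carries the initial distance and does not decrease with $m$. This leaves open whether reweighting, done in the best possible way, can remove the initial error faster than a single well-tuned thread.

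In this paper, we answer the question up to universal constants for convex quadratic losses and \emph{affine programs}. In such a program each thread applies an affine map to the shared variables, and the engine averages the results. The map may depend arbitrarily on the thread's samples, and the number of shared variables is unlimited. Suppose that each loss is $1$-smooth, that their mean is $\lambda$-strongly convex with $\lambda=1/\kappa\le1/2$, and that they have a common minimizer. One thread then reduces the mean-squared error by the factor $\exp(-\Theta(\lambda nT))$ in the worst case. We show that the best affine program on $m$ threads multiplies this exponent by
\begin{equation}\label{eq:s}
s_T:=\min\Big\{m,\ Th,\ 1+\sqrt{\frac{h}{\lambda n}}\Big\},\qquad\text{where } h:=\min\{n,\log(em)\}.
\end{equation}

\paragraph{Lower Bound} No affine program has a larger worst-case speedup. Linear speedup therefore requires at least order $m/\log m$ synchronizations, and there is only a constant speedup once $n\ge\kappa\log m$. A program that shares only the model and repeats one linear reweighting rule has speedup $O(\log m)$, however long it runs. For programs that do not know the dataset, these bounds hold in dimension one. In high dimension they hold even if the program knows the dataset up to the order and signs of its coordinates. Tuning the weights or the number of threads to the dataset therefore does not help.

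\paragraph{Matching Algorithm} We attain~\eqref{eq:s} with a constant number of shared vectors and a constant number of gradient evaluations per sample. The method assigns weights to blocks of samples and takes them from the roots of a Chebyshev polynomial. A single thread may be unstable under these weights, but the average of $m$ threads contracts. With momentum across synchronizations, halving the error takes
\[
\Theta\Big(1+\frac{\kappa}{mn}+\sqrt{\frac{\kappa}{nh}}\Big)
\]
synchronizations, which is optimal among affine programs. For $T\ge2$ the method also tolerates gradient noise at the optimal rate $1/(Tmn)$.

\section{Shared Variables and Affine Programs}\label{sec:model}

The dataset $S$ is a finite multiset of elements $x=(A_x,y_x)$, where $A_x\in\R^{d\times d}$ is symmetric and $y_x\in\R^d$. The loss of an element is
\[
\ell(w;x)=\tfrac12\ip{w}{A_xw}-\ip{y_x}{w},
\]
and $w^*$ minimizes the average loss. We use the sampling model of~\cite[Section 5]{splash}. An \emph{iteration} is the period between two synchronizations. In iteration $t$, thread $i$ draws a batch $S_i^t$ of $n$ elements, independently and uniformly from $S$.

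An \emph{affine program} keeps a shared vector $v$ of any finite length. Starting from a fixed $v^0$, it performs the updates
\begin{equation}\label{eq:affine}
v^t=\frac1m\sum_{i=1}^m\Big(\Gamma_i^t(S_i^t)\,v^{t-1}+\Delta_i^t(S_i^t)\Big),\qquad t=1,\dots,T.
\end{equation}
The matrices $\Gamma_i^t$ and vectors $\Delta_i^t$ are arbitrary functions of the batch and of an independent random seed. The output $w^T$ consists of the first $d$ coordinates of $v^T$.

Equation~\eqref{eq:affine} is modeled on the way Splash merges its add and multiply operators. On quadratic losses it covers SGD with any schedule of stepsizes and weights, implicit and importance-aware updates~\cite{kl}, several passes over a batch, exact local solves, and local or global momentum. It does not cover operations that are nonlinear in the shared variables, such as AdaGrad, projections or line searches. Some restriction is necessary, since a nonlinear program with $O(d^2)$ shared variables can collect the pooled normal equations in one iteration and solve them.

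A \emph{relabeling} of $S$ replaces each $(A_x,y_x)$ by $(UA_xU^\top,Uy_x)$, where $U$ is a fixed signed permutation matrix. A \emph{reweighting rule} is an affine program that shares only $w$, starts at $w^0=0$, and applies the same map
\begin{equation}\label{eq:rule}
w\leftarrow w-\sum_{j=1}^nK_j(A_{x_1},\dots,A_{x_n})\,\nabla\ell(w;x_j)
\end{equation}
to every batch $x_1,\dots,x_n$. The weights $K_j$ are deterministic matrix-valued functions. We require them to treat the coordinates symmetrically, so that a relabeling replaces $K_j$ by $UK_jU^\top$. Since $\nabla\ell(w';x)=\nabla\ell(w;x)+A_x(w'-w)$, any fixed sequence of weighted SGD steps has the form~\eqref{eq:rule}.

\section{Strategy for Parallelization}\label{sec:strategy}

We first explain why the two usual treatments of a weighted sample give only a constant speedup, and then describe the optimal strategy. Throughout, $0\preceq A_x\preceq I$ and $\E A_x\succeq\lambda I$.

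\subsection{Two naive strategies}

Consider a single feature that is present with probability $p\in[\lambda,1]$:
\begin{equation}\label{eq:toy}
d=1,\qquad A_x\sim\mathrm{Bernoulli}(p),\qquad y_x=A_xw^*.
\end{equation}
Under a reweighting rule, each thread multiplies the error $w-w^*$ by a random factor. The factor equals one if the feature does not occur in the batch.

The first strategy multiplies a constant stepsize $\eta$ by $m$. If the feature occurs $N$ times, the factor is $(1-m\eta)^N$, so stability at $p=1$ requires $m\eta\le2$. The second strategy uses an update that never overshoots, such as the one in~\cite{kl}. Either way the factor lies in $[-1,1]$. Its mean is then at least $1-2np$, and the mean-squared error after averaging is at least $1-4np$ times its previous value. For $p=\lambda\ll1/n$, this is within a constant factor of the progress of one thread.

\subsection{Our strategy}\label{sec:ours}

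A larger speedup needs factors far outside $[-1,1]$ that cancel across threads. For $m\ge10^4$, define
\begin{equation}\label{eq:params}
k:=\min\big\{n,\lfloor\tfrac14\log_{10}m\rfloor\big\},\quad b:=\lfloor n/k\rfloor,\quad \mu:=\frac{\lambda b}{2},\quad a:=\max\{\mu,k^{-2}\},\quad \delta:=\frac{\mu}{2a}.
\end{equation}
We have not optimized the constants. We call the case where $m<10^4$ or $\lambda b>1$ the \emph{plain regime}. There $s_T$ is bounded by a constant, and every thread runs SGD with unit stepsize. Otherwise each thread splits its batch into $k$ blocks of length $b$ and discards the remainder.

\paragraph{Block reweighting} Block $j$ receives the weight
\[
\alpha_j:=\Big(a+\sin^2\frac{(2j-1)\pi}{4k}\Big)^{-1}.
\]
For $j=1,\dots,k$, the thread runs unit-stepsize SGD through block $j$ from its current point $w$, reaches a point $w'$, and sets $w\leftarrow w+\alpha_j(w'-w)$. This is a reweighting rule. We use it when $T=1$.

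\paragraph{Preconditioning} For $T\ge2$, we spend two iterations to compute a direction $g(w)$. In the first, each thread runs unit-stepsize SGD through each of its blocks, always starting from $w$. The engine forms the average $u$ of the $mk$ displacements $w-w'$. In the second, each thread starts from $g=0$ and uses its new blocks to perform
\begin{equation}\label{eq:precond}
g\leftarrow g+\alpha_j(u-\widehat D_jg),\qquad j=1,\dots,k.
\end{equation}
Here a block $x_1,\dots,x_b$ defines the matrix $\widehat D:=I-(I-A_{x_b})\cdots(I-A_{x_1})$, which is applied using $A_xg=\nabla\ell(g;x)-\nabla\ell(0;x)$. The average of the $m$ results is $g(w)$. Using two iterations makes the large fluctuations of~\eqref{eq:precond} proportional to the already averaged vector $u$.

\paragraph{Momentum} The program runs in stages, starting from $w=0$. If $k^2\mu\ge1$, a stage is the update $w\leftarrow w-g(w)$. If $k^2\mu<1$, a stage takes $\tau$ momentum steps, with $\tau$ chosen in Appendix~\ref{app:upper}. Put
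\[
\beta:=\min\Big\{\frac1{16},\frac{m}{80k\tau}\Big\},\qquad\gamma_j:=\beta j,\qquad H_j:=\gamma_1+\dots+\gamma_j,\qquad H_0:=0.
\]
From $w_0=z_0=w$, the stage computes
\begin{equation}\label{eq:momentum}
\tilde w_j=\frac{H_{j-1}w_{j-1}+\gamma_jz_{j-1}}{H_j},\qquad
w_j=\tilde w_j-\frac{2\gamma_j^2}{H_j}g_j,\qquad z_j=z_{j-1}-\gamma_jg_j,
\end{equation}
where $g_j=g(\tilde w_j)$. It returns $(\delta H_\tau w_\tau+z_\tau)/(1+\delta H_\tau)$. Fixed affine operations commute with averaging, so the whole method is an affine program.

\subsection{A toy example}

Return to problem~\eqref{eq:toy}. Unit-stepsize SGD on all $mn$ samples multiplies the error by a factor with mean $(1-p)^{mn}$. A thread that scales its steps by $m$ produces $(1-m)^N$, with mean $(1-mp)^n$. The two means agree to first order in $p$, as reweighting intends. In fact, the numbers $(1-m)^N$ are, up to sign, the coefficients of the Good--Toulmin estimator~\cite{gt}, which predicts how many species an $m$ times larger sample would reveal. They also share its defect. At $p=1/n$ the second moment tends to $\exp(m^2-2m)$ as $n\to\infty$, while averaging divides the variance only by $m$.

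Under block reweighting the factor never exceeds $10^k\le m^{1/4}$ in absolute value, so averaging does control it. Its mean is $1-pb\sum_j\alpha_j$ to first order in $p$. When $k^2\mu\le1$, the sum of the weights has order $k^2$. The threads then make the progress of about $n\log m$ sequential samples, provided that $n\ge\log m$.

\section{Convergence Analysis}\label{sec:analysis}

We now state the bounds. The letters $c$ and $C$ denote positive universal constants. The integers $T,m,n\ge1$ are arbitrary unless stated otherwise, and $s_T$ is defined in~\eqref{eq:s}.

\begin{assumption}\label{as:curv}
Every element satisfies $0\preceq A_x\preceq I$, and $\Sigma:=\E A_x\succeq\lambda I$, where $0<\lambda\le1/2$.
\end{assumption}

\begin{assumption}\label{as:noise}
We have $\norm{w^*}\le R$ and $\E\norm{\nabla\ell(w^*;x)}^2\le\sigma^2$.
\end{assumption}

All datasets below satisfy both assumptions. They therefore also satisfy the assumptions of~\cite[Theorem 2]{splash} on the ball of radius $2R$. A dataset is \emph{noiseless} if $\sigma=0$.

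\paragraph{Noiseless data} The first theorem limits every affine program. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is a noiseless dataset $S$, in a dimension depending on $T,m,n$ and $\lambda$, such that every affine program satisfies
\begin{equation}\label{eq:lower}
\E\norm{w^T-w^*}^2\ge R^2\exp(-C\lambda nT\,s_T)
\end{equation}
on some relabeling of $S$. In dimension one, every affine program satisfies~\eqref{eq:lower} on some dataset of the form~\eqref{eq:toy}.
\end{theorem}

In the first statement the program may be designed with full knowledge of $S$. If it treats the coordinates symmetrically, the bound holds on $S$ itself. Our construction for this statement uses a dimension at least exponential in $Tmn$. The theorem remains true if each thread reuses one batch in all iterations and keeps local variables that it updates affinely.

The strategy of Section~\ref{sec:ours} matches the lower bound. The proof is in Appendix~\ref{app:upper}.

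\begin{theorem}\label{thm:upper}
There is an affine program, with $O(d)$ shared variables and $O(1)$ gradient evaluations per sample, that satisfies
\[
\E\norm{w^T-w^*}^2\le R^2\exp(-c\lambda nT\,s_T)
\]
on every noiseless dataset. Its parameters depend only on $T,m,n$ and $\lambda$.
\end{theorem}

For reweighting rules, the speedup stays at its one-iteration value $s_1\le\log(em)$. Note that $s_1=\log(em)$ whenever $\log(em)\le n\le\kappa/\log(em)$. See Appendix~\ref{app:rule} for the proof.

\begin{theorem}\label{thm:rule}
There is a noiseless dataset, depending only on $m,n,\lambda$ and $R$, on which every reweighting rule satisfies $\E\norm{w^T-w^*}^2\ge R^2\exp(-C\lambda nT\,s_1)$ for all $T$. Conversely, there is a reweighting rule that satisfies $\E\norm{w^T-w^*}^2\le R^2\exp(-c\lambda nT\,s_1)$ on every noiseless dataset and for all $T$.
\end{theorem}

\paragraph{Noisy data} The optimal exponent is compatible with the optimal statistical rate. The proof is in Appendix~\ref{app:noise}.

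\begin{theorem}\label{thm:noise}
Let $T\ge2$. There is an affine program, with the same resources as in Theorem~\ref{thm:upper}, such that on every dataset
\[
\E\norm{w^T-w^*}^2\le CR^2\exp(-c\lambda nT\,s_T)+\frac{C\sigma^2}{\lambda^2Tmn}.
\]
Already in dimension one, every affine program has a dataset on which
\[
\E\norm{w^T-w^*}^2\ge\frac{R^2}{2}\exp(-C\lambda nT\,s_T)+c\min\Big\{R^2,\frac{\sigma^2}{\lambda^2Tmn}\Big\}.
\]
\end{theorem}

Thus $m$ threads divide the noise term by $m$, as in~\cite{splash}, while they multiply the rate of decay of the initial error by $s_T$.

\section{Related Work}

SGD with periodic averaging is now usually called local SGD~\cite{stich}. Woodworth et al.~\cite{woodworth20} show that, for quadratics with uniformly bounded gradient variance, an accelerated version is optimal however rarely it communicates. Sharp bounds for general smooth objectives appear in~\cite{woodworth21,glasgow}. In our setting the variance grows with the distance to the solution, and this is what makes synchronization necessary on quadratics. Jain et al.~\cite{jain} analyze this setting for least squares. Their guarantee for model averaging divides the variance by $m$ and leaves the decay of the initial error unchanged. Our use of tail averaging follows theirs.

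Faster methods combine acceleration with minibatching or preconditioning. Accelerated minibatch SGD halves the error on noiseless data in $O(\sqrt\kappa+\kappa/(mn))$ synchronizations~\cite{ws}. Preconditioning by local data~\cite{dane} reduces $\sqrt\kappa$ to $1+\sqrt{\kappa/n}$ for least squares, up to logarithmic losses~\cite{spag}. Theorem~\ref{thm:upper} has no such loss and gains a further factor $\sqrt h$ in the term $\sqrt{\kappa/n}$. Its ingredients have a long history: Chebyshev stepsizes~\cite{young}, polynomial preconditioning~\cite{jmp}, and Nesterov's method under growth conditions on the noise~\cite{vaswani,ws}. We are not aware of an earlier method that uses the averaging of $m$ threads to support a polynomial of degree $\log m$ in blocks of SGD steps.

Among lower bounds, Arjevani and Shamir~\cite{as15} allow exact local solves, but their instances do not come from randomly partitioned data. Shamir et al.~\cite{dane} bound the error of one-shot averaging of local minimizers. Novoselov et al.~\cite{novoselov} study federated optimization under interpolation in several oracle models. Theorem~\ref{thm:lower} concerns independent samples and any number of synchronizations, and it allows arbitrary computation on a batch.

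The proof of Theorem~\ref{thm:lower} borrows three ideas. Arjevani and Shamir~\cite{as16} bound oblivious optimization methods by viewing the output as a polynomial in a problem parameter. Here its degree is $nT$, which alone gives the bound with $n$ in place of $h$. We lower the effective degree by projecting a likelihood ratio onto low-degree functions, as in the method surveyed in~\cite{kwb}. We then apply the three-lines theorem, as Polyanskiy et al.~\cite{psw} do for population recovery. The logarithmic gain is analogous to the one known for estimating unseen species~\cite{osw,wy}.

\section{Conclusion}

We have determined the optimal worst-case speedup of affine programs on convex quadratic losses, for every number of threads, batch size and number of synchronizations. A fixed reweighting rule can imitate a dataset that is at most about $\log m$ times larger. Schedules and momentum raise this limit to at most about $T\log m$. It remains open whether nonlinear programs with $O(d)$ shared variables of bounded precision can do better, and whether the logarithmic gain extends beyond quadratic losses.

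\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix the random seed. By induction on~\eqref{eq:affine}, the vector $v^t$ is a sum of terms, each depending on at most $t$ batches. This is the only property of the program that we use. It also holds with reused batches and affine local variables: after $t$ iterations, each term of a local variable involves the thread's own batch and at most $t-1$ others.

Consider $Tmn$ bits arranged in $Tm$ batches of size $n$. Let $\E_p$ denote expectation when they are independent $\mathrm{Bernoulli}(p)$ variables. Let $\mathcal W$ be the set of real functions $W$ of these bits such that $W(0,\dots,0)=1$ and $W$ is a sum of functions that each depend on at most $T$ batches. We prove the following lemma at the end of this section.

\begin{lemma}\label{lem:main}
Every $W\in\mathcal W$ satisfies $\max_{p\in[\lambda,1]}\E_pW^2\ge\rho_*:=\exp(-512\lambda nT\,s_T)$.
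\end{lemma}

\paragraph{A distribution of frequencies} Fix $\epsilon\in(0,1)$ with $(1-\epsilon)^4\ge e^{-\lambda n}$. The function $p\mapsto\E_pW^2$ is a polynomial of degree at most $Tmn$ and is nonnegative on $[\lambda,1]$. By Markov's inequality for the derivative of a polynomial, there is a finite set $\mathcal P$ of rationals in $(\lambda,1)$ on which every such polynomial reaches $1-\epsilon$ times its maximum over $[\lambda,1]$.

For a distribution $\pi$ on $\mathcal P$, the quantity $\sum_p\pi_p\E_pW^2$ is linear in $\pi$ and convex on the affine space $\mathcal W$. The minimax theorem gives a $\pi$ for which it is at least $(1-\epsilon)\rho_*$ on all of $\mathcal W$. At the cost of another factor $1-\epsilon$, we make every $\pi_p$ positive and rational. Thus
\begin{equation}\label{eq:prior}
\sum_{p\in\mathcal P}\pi_p\,\E_pW^2\ge(1-\epsilon)^2\rho_*\qquad\text{for all }W\in\mathcal W.
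\end{equation}

\paragraph{Dimension one} In problem~\eqref{eq:toy}, draw $p$ from $\pi$ and draw $w^*=\pm R$ with an independent uniform sign. For a fixed seed, let $w_+$ and $w_-$ be the outputs under the two signs, viewed as functions of the sampled bits $A_x$. They agree when all bits vanish, since the samples are then the same under both signs. Hence
\begin{equation}\label{eq:W}
W:=1-\frac{w_+-w_-}{2R}\in\mathcal W,\qquad\text{and}\qquad R^2W^2\le\frac{(w_+-R)^2+(w_-+R)^2}{2}.
\end{equation}
By~\eqref{eq:prior}, the average mean-squared error is at least $(1-\epsilon)^2\rho_*R^2$. Since $s_T\ge1$, this proves the second statement with $C=513$.

\paragraph{A single dataset} Choose a large $d$ such that every $d\pi_p$ is an integer, and assign frequency $p$ to exactly $d\pi_p$ coordinates. Let $A_x$ be diagonal, with independent Bernoulli entries of these frequencies. Let $y_x=A_xw^*$, where $w^*=(R/\sqrt d)(1,\dots,1)$. All probabilities are rational, so this distribution is uniform on a finite multiset $S$. The dataset is noiseless and satisfies both assumptions.

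Apply a uniformly random relabeling. The frequencies are then uniformly permuted, and the signs of $w^*$ are independent and uniform. Call the $Tmn$ sampled bits of a coordinate its \emph{column}. Whatever its frequency, a column is zero with probability at least $\vartheta:=(1-\max\mathcal P)^{Tmn}>0$.

Fix a coordinate $j$. We may generate each other column in two steps. With probability $\vartheta$, independently of everything else, we mark the coordinate \emph{blank} and set its column to zero. Otherwise we draw the column from the remaining part of its distribution. Let $Y$ consist of the seed, all signs except the $j$-th, the set of blank coordinates, and the frequencies and columns of the non-blank coordinates other than $j$.

Given $Y$, the unused frequencies are assigned uniformly to $j$ and the blank coordinates. So $j$ has frequency $p$ with conditional probability $\hat\pi_p(Y)$, the share of $p$ among the unused frequencies. By the law of large numbers, for large enough $d$ we have, with probability at least $1-\epsilon$,
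\[
\hat\pi_p(Y)\ge(1-\epsilon)\pi_p\qquad\text{for all }p\in\mathcal P.
\]
Given $Y$, each batch is determined by its own bits in column $j$ and by the sign of $w_j^*$. This sign is still uniform and independent of the column. Given also the frequency of $j$, the bits of the column are independent Bernoulli variables. We can therefore apply~\eqref{eq:W} to the $j$-th coordinate of the output, with $R/\sqrt d$ in place of $R$. Together with~\eqref{eq:prior}, this gives
\[
\E(w_j^T-w_j^*)^2\ge(1-\epsilon)^4\rho_*R^2/d.
\]
Summing over $j$ shows that~\eqref{eq:lower} holds with $C=513$ on average over relabelings, and hence for one of them. \qed

\subsection{Proof of Lemma~\ref{lem:main}}

Let $\rho:=\max_{p\in[\lambda,1]}\E_pW^2$, which is positive, and let $G(p):=\E_pW$. Then $G$ is a polynomial of degree at most $nT$, with $G(0)=1$ and $|G|\le\sqrt\rho$ on $[\lambda,1]$. We first bound $G$ at complex points.

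Fix $p\in[\lambda,1)$ and $z\in\mathbb C$. If batch $i$ contains $N_i$ ones, put
\[
\Lambda_i:=\Big(\frac zp\Big)^{N_i}\Big(\frac{1-z}{1-p}\Big)^{n-N_i}.
\]
Under $\E_p$ these variables are independent, with mean one and
\[
\chi:=\E_p|\Lambda_i-1|^2=\Big(1+\frac{|z-p|^2}{p(1-p)}\Big)^n-1.
\]
Define $\Psi:=\sum_{|I|\le T}\prod_{i\in I}(\Lambda_i-1)$, where $I$ ranges over sets of batches. Suppose that $\phi$ depends only on the batches in $I_0$, with $|I_0|\le T$. Terms with $I\not\subseteq I_0$ contribute nothing to $\E_p[\phi\Psi]$, so
\[
\E_p[\phi\Psi]=\E_p\Big[\phi\prod_{i\in I_0}\Lambda_i\Big].
\]
The right-hand side is the value at $z$ of the polynomial $p'\mapsto\E_{p'}\phi$. By linearity, $G(z)=\E_p[W\Psi]$. The terms of $\Psi$ are orthogonal, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:growth}
|G(z)|^2\le\rho\sum_{j=0}^T\binom{Tm}{j}\chi^j\le\rho\,\min\Big\{(1+\chi)^{Tm},\ \big(em(1+\chi)\big)^T\Big\}.
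\end{equation}
The last step uses $\sum_{j\le T}\binom{Tm}{j}\le(em)^T$.

Take $z=0$ and $p=\lambda$. Then $1+\chi=(1-\lambda)^{-n}\le e^{2\lambda n}$, and
\begin{equation}\label{eq:easy}
\log(1/\rho)\le\min\big\{2\lambda nmT,\ T\log(em)+2\lambda nT\big\}.
\end{equation}
If $h=\log(em)$ and $\lambda n>h/4$, the right-hand side is at most $6\lambda nT$, and the lemma follows. In the other cases, let $r:=T\sqrt{\lambda nh}$, so that
\begin{equation}\label{eq:exponent}
\lambda nT\,s_T=\min\{\lambda nmT,\ r^2,\ \lambda nT+r\}.
\end{equation}
By~\eqref{eq:easy}, it suffices to show that $\log(1/\rho)\le512\min\{r,r^2\}$.

For a number $p_0\in[2\lambda,1]$ chosen below, define
\[
z(\theta):=\lambda+(p_0-\lambda)\sin^2\theta,\qquad F(\theta):=G(z(\theta))/\sqrt\rho,\qquad K:=4hT.
\]
The function $F$ is entire, even and periodic, and $|F|\le1$ on the real line. We claim that
\begin{equation}\label{eq:type}
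|F(\theta)|\le\exp(K|\mathrm{Im}\,\theta|)\qquad\text{for }|\mathrm{Im}\,\theta|\le1.
\end{equation}

\paragraph{Case $h=n$:} Take $p_0=1$. Then $F$ is a trigonometric polynomial of degree at most $2nT\le K$. The claim follows from the maximum principle, applied to the polynomial in $e^{i\theta}$ given by $e^{2inT\theta}F(\theta)$, and from evenness.

\paragraph{Case $h=\log(em)$ and $\lambda n\le h/4$:} Take $p_0=h/(2n)\le1/2$. In the strip $|\mathrm{Im}\,\theta|\le1$,
\[
|z(\theta)-p_0|\le p_0|\cos\theta|^2\le p_0\cosh^2(1)\le2.4\,p_0.
\]
Apply~\eqref{eq:growth} with $p=p_0$. Since $1+\chi\le e^{12np_0}=e^{6h}$, we get $|F|^2\le e^{7hT}\le e^{2K}$ in the strip. Hadamard's three-lines theorem, applied to each half of the strip, gives~\eqref{eq:type}.

\medskip
In both cases, define $\theta_0>0$ by $\sinh^2\theta_0=\lambda/(p_0-\lambda)$. Then $z(i\theta_0)=0$, so $F(i\theta_0)=\rho^{-1/2}$. Moreover $\theta_0\le\sqrt{2\lambda/p_0}\le1$, and hence $K\theta_0\le8r$.

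If $K\theta_0\ge1$, inequality~\eqref{eq:type} gives $\log(1/\rho)\le2K\theta_0$. Suppose that $K\theta_0<1$. Since $F$ is even, $(F(\theta)-F(0))/\theta^2$ is entire. By~\eqref{eq:type}, its modulus on the circle $|\theta|=1/K$ is at most $(e+1)K^2$. The maximum principle gives $\rho^{-1/2}\le1+4K^2\theta_0^2$. In either situation,
\[
\log(1/\rho)\le8\min\{K\theta_0,K^2\theta_0^2\}\le512\min\{r,r^2\}.
\]
This proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $\xi=w-w^*$ for the current error. On noiseless data, a unit SGD step multiplies it by $I-A_x$, and
\begin{equation}\label{eq:sgd}
\E\norm{(I-A_x)\xi}^2\le\ip{\xi}{(I-\Sigma)\xi}\le(1-\lambda)\norm\xi^2.
\end{equation}
By convexity, averaging the threads preserves this bound. Unit-stepsize SGD therefore has error at most $R^2e^{-\lambda nT}$.

For $m\ge10^4$, the definitions~\eqref{eq:params} give
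\[
h/20\le k\le h,\qquad n/2\le kb\le n,\qquad 10^{4k}\le m.
\]
If $\lambda b>1$, then $\lambda n>h/20$. Hence $s_T\le10^4$ throughout the plain regime, and the theorem holds there.

From now on, assume that $m\ge10^4$ and $\lambda b\le1$. Then $\lambda n\le2h$ and $k\mu\ge\lambda n/4$, so~\eqref{eq:exponent} implies
\begin{equation}\label{eq:target}
\lambda nT\,s_T\le C\min\{Tmk\mu,\ T^2k^2\mu,\ Tk\sqrt\mu\}.
\end{equation}
The next two lemmas bound the error $\xi^+$ after an iteration or a stage that starts with error $\xi$. Their proofs follow the proof of the theorem. The second lemma allows noise, and uses the notation
\[
V:=\frac{320\,\delta^2\sigma^2}{\lambda^2mn},\qquad H(\tau):=\min\Big\{\frac{\tau(\tau+1)}{32},\frac{m(\tau+1)}{160k}\Big\}.
\]
Note that $H(\tau)$ is the value of $H_\tau$ in a stage of $\tau$ steps.

\begin{lemma}\label{lem:block}
On noiseless data, one iteration of block reweighting satisfies
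\[
\E\norm{\xi^+}^2\le\exp\big(-\tfrac14\min\{k^2\mu,k\sqrt\mu\}\big)\norm\xi^2.
\]
\end{lemma}

\begin{lemma}\label{lem:stage}
If $k^2\mu\ge1$, a stage satisfies $\E\norm{\xi^+}^2\le e^{-k\sqrt\mu}\norm\xi^2+V$. If $k^2\mu<1$, a stage of $\tau$ steps satisfies
\[
\E\norm{\xi^+}^2\le\frac{\norm\xi^2+4VH(\tau)^2/\tau}{1+\delta H(\tau)}.
\]
\end{lemma}

For $T=1$, the theorem follows from Lemma~\ref{lem:block} and~\eqref{eq:target}. For $T\ge2$ and $k^2\mu\ge1$, we run $\lfloor T/2\rfloor$ stages and obtain the exponent $\lfloor T/2\rfloor k\sqrt\mu$, which suffices.

Now let $T\ge2$ and $k^2\mu<1$, so that $\delta=k^2\mu/2$. Let $\tau_0$ be the least integer with $\delta H(\tau_0)\ge1$. Since $\delta H(1)<1$ and $H(\tau+1)\le3H(\tau)$, we have
\begin{equation}\label{eq:tau0}
1\le\delta H(\tau_0)\le3,\qquad\text{and hence}\qquad 1/\tau_0\ge c\min\{k\sqrt\mu,\ mk\mu\}.
\end{equation}
If $T\ge2\tau_0$, we run $\lfloor T/(2\tau_0)\rfloor\ge T/(4\tau_0)$ stages of $\tau_0$ steps. Each halves the mean-squared error. If $T<2\tau_0$, we run one stage with $\tau=\lfloor T/2\rfloor$. Then $\delta H(\tau)<1$, and the exponent is
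\[
\log(1+\delta H(\tau))\ge\delta H(\tau)/2\ge c\min\{T^2k^2\mu,\ Tmk\mu\}.
\]
In both cases, comparison with~\eqref{eq:target} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:block}}

Let $D:=\E\widehat D=I-(I-\Sigma)^b$. Since $\lambda b\le1$, we have $1-(1-\lambda)^b\ge\mu$. Since $\norm{I-\widehat D}\le1$, expanding $\norm{\xi-\widehat D\xi}^2\le\norm\xi^2$ gives the last of the bounds
\begin{equation}\label{eq:D}
\mu I\preceq D\preceq I,\qquad\norm{\widehat D}\le2,\qquad\E\norm{\widehat D\xi}^2\le2\ip{\xi}{D\xi}.
\end{equation}

Let $\Ch_k$ be the Chebyshev polynomial of the first kind. Comparing roots shows that
\[
q(t):=\prod_{j=1}^k(1-\alpha_jt)=\frac{\Ch_k(1+2a-2t)}{\Ch_k(1+2a)}.
\]
Because $k^{-2}\le a\le1$, the denominator satisfies
\[
\Ch_k(1+2a)=\cosh(2k\,\mathrm{arsinh}\sqrt a)\ge\tfrac12e^{1.76k\sqrt a}\ge e^{k\sqrt a}.
\]
All roots of $q$ exceed $a$, so $q$ is positive, decreasing and convex on $[0,a]$. Consequently,
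\begin{equation}\label{eq:q}
|q(t)|\le e^{-k\sqrt a}\le e^{-1}\ \text{ on }[a,1],\qquad 0\le q(t)\le1-\frac{t}{2a}\ \text{ on }[0,a].
\end{equation}
The product $\prod_j(1+2\alpha_j)$ increases as $a$ decreases, and equals $\Ch_k(5)\le10^k$ at $a=0$.

Put $P_j:=(I-\alpha_k\widehat D_k)\cdots(I-\alpha_{j+1}\widehat D_{j+1})$, with $P_k=I$. Then $\norm{P_j}\le\prod_{i>j}(1+2\alpha_i)$, and two telescoping sums give
\begin{equation}\label{eq:telescope}
I-P_0=\sum_{j=1}^k\alpha_jP_j\widehat D_j,\qquad\sum_{j=1}^k\alpha_j\prod_{i>j}(1+2\alpha_i)\le\frac{10^k}{2}.
\end{equation}
On noiseless data a thread multiplies the error by $P_0$, whose mean is $q(D)$. By~\eqref{eq:D}, \eqref{eq:telescope} and Minkowski's inequality, $\E\norm{(I-P_0)\xi}^2\le100^k\ip{\xi}{D\xi}$. This bounds the variance of one thread. Averaging $m\ge100^{2k}$ independent threads yields
\[
\E\norm{\xi^+}^2\le\ip{\xi}{(q(D)^2+100^{-k}D)\xi}.
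\]
Consider an eigenvalue $t\in[\mu,1]$ of $D$. If $t\ge a$, then~\eqref{eq:q} gives $q(t)^2+100^{-k}t\le e^{-k\sqrt a}\le e^{-k\sqrt\mu}$. If $t<a$, then $a=k^{-2}$, and the same quantity is at most $1-k^2t/4\le e^{-k^2\mu/4}$. \qed

\subsection{Proof of Lemma~\ref{lem:stage}}

We first compute the mean and variance of $g(w)$. Let $\psi(t):=(1-q(t))/t$ and $M:=I-q(D)=\psi(D)D$. We claim that $0\le\psi\le2/a$ on $[\mu,1]$. For $t\ge a$, this follows from~\eqref{eq:q}. For $\mu\le t<a$ we have $a=k^{-2}$. Writing $\cosh\theta=1+2a$, convexity gives
\[
0\le\psi(t)\le-q'(0)=\frac{2k\tanh(k\theta)}{\sinh\theta}\le\frac{k}{\sqrt a}=\frac1a.
\]

In the first iteration, the displacement of a block is $\widehat D\xi+\nu$, where
\[
\nu:=\sum_{j=1}^b(I-A_{x_b})\cdots(I-A_{x_{j+1}})\nabla\ell(w^*;x_j).
\]
Each gradient $\nabla\ell(w^*;x_j)$ has mean zero and is independent of the later samples. The terms of $\nu$ are thus centered and orthogonal, and $\E\norm\nu^2\le b\sigma^2$. With~\eqref{eq:D}, we obtain
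\[
\E u=D\xi,\qquad\E\norm{u-D\xi}^2\le\frac{4\ip{\xi}{D\xi}+2b\sigma^2}{mk}.
\]

In the second iteration, a thread returns $\sum_j\alpha_jP_ju$. By~\eqref{eq:telescope}, this vector has conditional mean $\psi(D)u$ and norm at most $10^k\norm u$. The conditional variance of the average is therefore at most $100^{-k}\norm u^2$. It follows that $\E g(w)=M\xi$ and
\begin{align}
\E\norm{g(w)-M\xi}^2&\le\frac5{a^2}\,\E\norm{u-D\xi}^2+100^{-k}\norm{D\xi}^2\nonumber\\
&\le\frac{20k^3}{m}\ip{\xi}{D\xi}+100^{-k}\norm{D\xi}^2+V.\label{eq:var}
\end{align}
The last step uses $1/a\le k^2$, $kb\ge n/2$ and $b/a=4\delta/\lambda$.

\paragraph{Case $k^2\mu\ge1$:} Here $a=\mu$ and $\E\xi^+=q(D)\xi$. Since $20k^3/m\le100^{-k}$, inequalities~\eqref{eq:q} and~\eqref{eq:var} give
\[
\E\norm{\xi^+}^2\le\big(e^{-2k\sqrt\mu}+2\cdot100^{-k}\big)\norm\xi^2+V\le e^{-k\sqrt\mu}\norm\xi^2+V.
\]

\paragraph{Case $k^2\mu<1$:} Here $a=k^{-2}$. For an eigenvalue $t$ of $D$, let $\phi:=1-q(t)$ be the corresponding eigenvalue of $M$. By~\eqref{eq:q}, $\frac12\min\{1,k^2t\}\le\phi\le2$. In particular, $\delta I\preceq M\preceq2I$.

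The quantity $20k^3t/m$ is at most $40k\phi/m$ if $t\le k^{-2}$, and at most $\phi^2/2$ otherwise. Also $100^{-k}t^2\le\phi^2/2$. Writing $\norm\xi_M^2:=\ip{\xi}{M\xi}$, we deduce from~\eqref{eq:var} that
\begin{equation}\label{eq:second}
\E\norm{g(w)}^2\le2\norm{M\xi}^2+\frac{40k}{m}\norm\xi_M^2+V.
\end{equation}

Shift coordinates so that $w^*=0$, and define $\Phi_j:=H_j\norm{w_j}_M^2+\norm{z_j}^2$. The stepsize $\eta_j:=2\gamma_j^2/H_j$ in~\eqref{eq:momentum} is at most $4\beta\le1/4$. Conditionally on the past,
\begin{align*}
\E\norm{w_j}_M^2&\le\norm{\tilde w_j}_M^2-2\eta_j\norm{M\tilde w_j}^2+2\eta_j^2\,\E\norm{g_j}^2,\\
\E\norm{z_j}^2&=\norm{z_{j-1}}^2-2\gamma_j\ip{M\tilde w_j}{z_{j-1}}+\gamma_j^2\,\E\norm{g_j}^2.
\end{align*}
Since $\gamma_jz_{j-1}=H_j\tilde w_j-H_{j-1}w_{j-1}$, we also have
\[
2\gamma_j\ip{M\tilde w_j}{z_{j-1}}\ge(H_j+\gamma_j)\norm{\tilde w_j}_M^2-H_{j-1}\norm{w_{j-1}}_M^2.
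\]
Combining these three relations gives
\[
\E\Phi_j\le\Phi_{j-1}-\gamma_j\norm{\tilde w_j}_M^2-4\gamma_j^2\norm{M\tilde w_j}^2+2\gamma_j^2\,\E\norm{g_j}^2\le\Phi_{j-1}+2\gamma_j^2V,
\]
where the last step uses~\eqref{eq:second} and $\gamma_j\le m/(80k)$. Now $\Phi_0=\norm\xi^2$ and $\sum_j\gamma_j^2\le\gamma_\tau H_\tau\le2H_\tau^2/\tau$. By convexity and $M\succeq\delta I$, the point returned by the stage has squared norm at most $\Phi_\tau/(1+\delta H_\tau)$. The lemma follows. \qed

\section{Proof of Theorem~\ref{thm:rule}}\label{app:rule}

Take the dataset $S$ constructed in Appendix~\ref{app:lower} for $T=1$. Its matrices $A_x$ are diagonal, so changing the signs of coordinates leaves them fixed. By symmetry of the rule, each $K_j$ commutes with all diagonal sign matrices and is therefore diagonal.

Each iteration thus multiplies coordinate $i$ of the error by an independent copy of a random factor. Let $\rho_i$ be the second moment of that factor. By Jensen's inequality,
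\[
\E\norm{w^T-w^*}^2=\frac{R^2}{d}\sum_{i=1}^d\rho_i^T\ge R^2\Big(\frac1d\sum_{i=1}^d\rho_i\Big)^T.
\]
A reweighting rule has the same error on every relabeling of $S$. Theorem~\ref{thm:lower} for one iteration therefore gives $\frac1d\sum_i\rho_i\ge\exp(-C\lambda ns_1)$, which proves the lower bound.

For the upper bound, use unit-stepsize SGD in the plain regime and block reweighting otherwise. Then apply~\eqref{eq:sgd} or Lemma~\ref{lem:block} in each iteration. \qed

\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

\paragraph{Tail averaging} Suppose that errors $\xi_1,\dots,\xi_J$ decompose as $\xi_j=\xi_j'+\sum_{i\le j}X_{ij}$, where, for some $\theta<1$ and $V'\ge0$,
\[
\E\norm{\xi_j'}^2\le\theta^jR^2,\qquad\E\norm{X_{ij}}^2\le\theta^{j-i}V',\qquad\E\ip{X_{ij}}{X_{i'j'}}=0\ \text{ for }i\ne i'.
\]
Let $\bar\xi$ be the mean of $\xi_j$ over $J/2<j\le J$. By Minkowski's inequality, the terms with a fixed $i$ contribute a vector of root-mean-square norm at most $2\sqrt{V'}/(J(1-\sqrt\theta))$. These $J$ contributions are orthogonal, so
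\begin{equation}\label{eq:tail}
\E\norm{\bar\xi}^2\le2\theta^{J/2}R^2+\frac{8V'}{(1-\sqrt\theta)^2J}.
\end{equation}
An affine program can maintain such a mean with one more shared vector.

\paragraph{Plain regime} Run unit-stepsize SGD. Let $\xi_j$ be the average of the threads' errors after $j$ local steps, for $j\le J=Tn$. Let $\xi_j'$ be the part due to the initial error, and let $X_{ij}$ be the part due to the $m$ vectors $\nabla\ell(w^*;x)$ drawn at step $i$.

Each of these vectors is centered and enters with coefficient $1/m$. It is multiplied only by matrices from later steps, so the contributions of distinct samples are orthogonal. By~\eqref{eq:sgd}, we can apply~\eqref{eq:tail} with $\theta=1-\lambda$ and $V'=\sigma^2/m$. Since $1-\sqrt\theta\ge\lambda/2$ and $s_T\le10^4$, the upper bound follows.

\paragraph{Remaining regimes} Let $\xi_j$ be the error after stage $j$. Then $\xi_j=Q_j\xi_{j-1}+\nu_j$, with independent pairs $(Q_j,\nu_j)$. The matrix $Q_j$ is the error map on the noiseless dataset with the same matrices $A_x$. The vector $\nu_j$ is the error of a stage started at $w^*$, and it is centered because $\E g(w)=M\xi$. Lemma~\ref{lem:stage} bounds $Q_j$ when we set $\sigma=0$, and bounds $\nu_j$ when we set $\xi=0$. Hence~\eqref{eq:tail} applies with $X_{ij}=Q_j\cdots Q_{i+1}\nu_i$.

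If $k^2\mu\ge1$, take $J=\lfloor T/2\rfloor$, $\theta=e^{-k\sqrt\mu}\le1/2$ and $V'=V=80\sigma^2/(\lambda^2mn)$. If $k^2\mu<1$ and $T\ge2\tau_0$, take $J=\lfloor T/(2\tau_0)\rfloor$ and $\theta=1/2$. By~\eqref{eq:tau0}, we may then take $V'=C\sigma^2/(\lambda^2mn\tau_0)$. In both cases~\eqref{eq:tail} and~\eqref{eq:target} give the upper bound. Finally, if $k^2\mu<1$ and $T<2\tau_0$, then~\eqref{eq:target} and~\eqref{eq:tau0} show that $\lambda nTs_T\le C$. The output $w^T=0$ then suffices.

\paragraph{Lower bound} The first term comes from the one-dimensional statement in Theorem~\ref{thm:lower}. The second is the classical two-point bound, and we may assume that $\sigma>0$. Let $A_x=\lambda$, and let $y_x\in\{-\sigma,\sigma\}$ have mean $\pm\lambda r$, so that $w^*=\pm r$. Choose $r$ between one half of $\min\{R,\sigma/(4\lambda\sqrt{Tmn})\}$ and that minimum, with $\lambda r/\sigma$ rational.

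The Kullback--Leibler divergence between the two laws of all $Tmn$ samples is at most $4Tmn(\lambda r/\sigma)^2\le1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Any estimator therefore errs by at least $r$ with probability at least $1/4$ under one of the two laws, and has mean-squared error at least $r^2/4$ there. The larger of the two lower bounds is at least their mean, which completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem{as15} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. In \emph{NIPS}, 2015.

\bibitem{as16} Y.~Arjevani and O.~Shamir. Dimension-free iteration complexity of finite sum optimization problems. In \emph{NIPS}, 2016.

\bibitem{glasgow} M.~Glasgow, H.~Yuan, and T.~Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. In \emph{AISTATS}, 2022.

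\bibitem{gt} I.~J. Good and G.~H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika}, 43, 1956.

\bibitem{spag} H.~Hendrikx, L.~Xiao, S.~Bubeck, F.~Bach, and L.~Massouli\'e. Statistically preconditioned accelerated gradient method for distributed optimization. In \emph{ICML}, 2020.

\bibitem{jain} P.~Jain, S.~Kakade, R.~Kidambi, P.~Netrapalli, and A.~Sidford. Parallelizing stochastic gradient descent for least squares regression: mini-batching, averaging, and model misspecification. \emph{JMLR}, 18, 2018.

\bibitem{jmp} O.~Johnson, C.~Micchelli, and G.~Paul. Polynomial preconditioners for conjugate gradient calculations. \emph{SIAM J. Numer. Anal.}, 20, 1983.

\bibitem{kl} N.~Karampatziakis and J.~Langford. Online importance weight aware updates. In \emph{UAI}, 2011.

\bibitem{kwb} D.~Kunisky, A.~Wein, and A.~Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

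\bibitem{novoselov} K.~Novoselov, Y.~Dorn, D.~Dvinskikh, and A.~Gasnikov. The minimax complexity of federated optimization under interpolation: the role of oracle models. arXiv:2610.38354, 2026.

\bibitem{osw} A.~Orlitsky, A.~T. Suresh, and Y.~Wu. Optimal prediction of the number of unseen species. \emph{PNAS}, 113, 2016.

\bibitem{psw} Y.~Polyanskiy, A.~T. Suresh, and Y.~Wu. Sample complexity of population recovery. In \emph{COLT}, 2017.

\bibitem{dane} O.~Shamir, N.~Srebro, and T.~Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. In \emph{ICML}, 2014.

\bibitem{stich} S.~Stich. Local SGD converges fast and communicates little. In \emph{ICLR}, 2019.

\bibitem{vaswani} S.~Vaswani, F.~Bach, and M.~Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. In \emph{AISTATS}, 2019.

\bibitem{woodworth21} B.~Woodworth, B.~Bullins, O.~Shamir, and N.~Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. In \emph{COLT}, 2021.

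\bibitem{woodworth20} B.~Woodworth, K.~K. Patel, S.~Stich, Z.~Dai, B.~Bullins, H.~B. McMahan, O.~Shamir, and N.~Srebro. Is local SGD better than minibatch SGD? In \emph{ICML}, 2020.

\bibitem{ws} B.~Woodworth and N.~Srebro. An even more optimal stochastic optimization algorithm: minibatching and interpolation learning. In \emph{NeurIPS}, 2021.

\bibitem{wy} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 47, 2019.

\bibitem{young} D.~Young. On Richardson's method for solving linear systems with positive definite matrices. \emph{Journal of Mathematics and Physics}, 32, 1953.

\bibitem{zdw} Y.~Zhang, J.~Duchi, and M.~Wainwright. Communication-efficient algorithms for statistical optimization. \emph{JMLR}, 14, 2013.

\bibitem{splash} Y.~Zhang and M.~I. Jordan. Splash: user-friendly programming interface for parallelizing stochastic algorithms. arXiv:1506.07552, 2015.

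\bibitem{zinkevich} M.~Zinkevich, M.~Weimer, A.~Smola, and L.~Li. Parallelized stochastic gradient descent. In \emph{NIPS}, 2010.

\end{thebibliography}
\end{document}
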